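\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\inG}{\mathrm{int}(\Gamma)}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of Beyn's reduction theorem\\ for nonlinear eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beyn's integral method turns a holomorphic eigenvalue problem with $k$
eigenvalues inside a contour into an eigenvalue problem for a $k\times k$
matrix with the same Jordan structure. This is usually deduced from the
theorem of Keldysh. We give a self-contained proof by partial fractions. Its
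one substantial step cancels a pole one order at a time, using right
eigenvectors and their chains only. Neither the adjoint problem,
biorthogonality nor a Smith form is needed. Simple and defective eigenvalues
are treated together, and $k$ may exceed the matrix dimension. The argument
matches all Jordan chains of the two problems bijectively. It also shows that
both rank hypotheses of the method can always be met.
\end{abstract}

\section{Introduction}
Let $T:\Omega\to\C^{m,m}$ be holomorphic in a domain $\Omega\subset\C$. The
integral method of Beyn \cite{Be12} computes those solutions of
\begin{equation}\label{nep}
T(\lambda)v=0,\qquad v\in\C^m\setminus\{0\},
\end{equation}
for which $\lambda$ is enclosed by a contour $\Gamma$. Its data are the moments
\begin{equation}\label{Ap}
A_p=\frac{1}{2\pi i}\int_\Gamma z^pT(z)^{-1}\hat V\,dz,\qquad p=0,1,\ldots,
\end{equation}
where $\hat V\in\C^{m,l}$ is a probing matrix. From two block Hankel matrices
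of moments and one singular value decomposition (SVD) it builds a matrix $D$.
The main theorem of \cite{Be12} says that, under two rank conditions, $D$ has
the eigenvalues and partial multiplicities of $T$ inside $\Gamma$, and that
its Jordan chains yield those of $T$. This is Theorem 5.2 there, and
Theorems 3.1 and 3.3 are special cases. (We use the numbering of the arXiv
version.)

Most of the work behind this result lies in the theorem of Keldysh
\cite{Ke71}, which \cite{Be12} quotes from \cite{MM03}. Given a canonical
system of Jordan chains of $T$, that theorem produces a biorthogonal canonical
system for the adjoint and expresses the principal parts of $T^{-1}$ by the
two systems. Gohberg and Sigal \cite{GS71} prove it by a local factorization
and Mennicken and M\"oller \cite{MM84} by a direct argument. Later treatments
of the matrix case are \cite{GKS93} and \cite{Sc24}. Accounts of the integral
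method have kept Keldysh's theorem as their starting point, see
\cite{GT17}, \cite{BEG23} and, recently, \cite{GT26}. The closely related
method of Asakura et al.\ \cite{As09} is derived from the Smith form instead.

Our aim is to do without these structure theorems. Consider the principal
parts $f$ for which $Tf$ has no poles. The proof has three steps.
\begin{enumerate}
\item Canonical Jordan chains of $T$, written as partial fractions, form a
basis of the space of these $f$.
\item The columns of the principal part of $T^{-1}$ lie in this space. Their
coordinates take over the role of the left eigenvectors.
\item The Hankel matrices therefore factor through $\C^k$, and the SVD amounts
to a change of basis.
\end{enumerate}
The saving is in the second step. In the usual approach a left system has to
be constructed, normalized and shown to be canonical. Here it is a matrix of
coordinates, about which nothing has to be proved.

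The ingredients have a history. The space of principal parts is the
holomorphic counterpart of Fuhrmann's rational model \cite{Fu76}. For matrix
polynomials, Wimmer \cite{Wi79} relates realizations $C(zI-J)^{-1}B$ to Jordan
chains. Expanding the leading Laurent coefficient of $T^{-1}$ in eigenvectors
of high rank is the opening move of Keldysh's own proof, as sketched in
\cite[Section 2]{Sh19}. We apply that move to every element of the space, so
that it can simply be repeated. The third step is a shortened form of Beyn's
computation, which Brennan, Embree and Gugercin \cite{BEG23} identify with the
realization algorithm of Ho and Kalman \cite{HK66}. What we offer is the short
route to the theorem. We claim no priority for the auxiliary statements, which
belong to classical local spectral theory, and we have not compared them line
by line with \cite{GKS93}, \cite{MM84} or \cite{Sc24}.

Section \ref{sec2} contains the first two steps, and Section \ref{sec3.1}
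finishes the proof. In Section \ref{sec3.2} we confirm that our hypotheses are
those of \cite{Be12}. Section \ref{sec4} is a supplement on the rank
conditions. All integrals are exact, as in the theorem under discussion. The
quadrature estimates of \cite[Section 4]{Be12} are a separate matter and are
not revisited.

\section{Nonlinear eigenvalues and principal parts}\label{sec2}
Throughout, $\Gamma$ is a positively oriented, piecewise smooth, simple closed
curve with $\Gamma\cup\inG\subset\Omega$, and $T(z)$ is invertible on
$\Gamma$. Then $\det T$ has finitely many distinct zeros
$\lambda_1,\ldots,\lambda_{n(\Gamma)}$ in $\inG$, and $T^{-1}$ is meromorphic
by Cramer's rule. We assume $n(\Gamma)\ge1$ and write $N(A)$ for the nullspace
of $A$.

\begin{definition}\label{def}
A tuple $(v_0,\ldots,v_{d-1})$ of vectors in $\C^m$ is a {\it chain} of $T$ at
$\lambda$ if $v_0\ne0$ and
\[
T(z)\sum_{j=0}^{d-1}(z-\lambda)^jv_j=O\big((z-\lambda)^d\big).
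\]
The {\it rank} $r(u)$ of an eigenvector $u$ is the greatest length of a chain
beginning with $u$. Chains $(v_0^\ell,\ldots,v^\ell_{m_\ell-1})$,
$\ell=1,\ldots,L$, form a {\it canonical system of generalized eigenvectors}
(CSGE) at $\lambda$ if
\begin{itemize}
\item[(a)] $v_0^1,\ldots,v_0^L$ is a basis of $N(T(\lambda))$,
\item[(b)] $m_\ell=\max\big\{r(u):u\in N(T(\lambda))\setminus
\mathrm{span}\{v_0^\nu:\nu<\ell\}\big\}$ for every $\ell$.
\end{itemize}
The lengths $m_1\ge\ldots\ge m_L$ are the {\it partial multiplicities}.
\end{definition}

This is \cite[Definition 2.5]{Be12}, with root functions replaced by their
Taylor polynomials. Multiplication by $T^{-1}$ shows that no chain is longer
than the order of the pole of $T^{-1}$ at $\lambda$. Hence a CSGE can be
selected one chain after the other. For a square matrix $A$ these notions
refer to $zI-A$. Its chains are the usual Jordan chains: $x_0\neq0$ and
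$(A-\lambda I)x_j=x_{j-1}$, where $x_{-1}=0$.

The {\it fractions} of a tuple $(v_0,\ldots,v_{d-1})$ at $\lambda$ are the
functions
\[
f_j(z)=\frac{v_0}{(z-\lambda)^{j+1}}+\frac{v_1}{(z-\lambda)^{j}}+\cdots+
\frac{v_j}{z-\lambda},\qquad 0\le j<d.
\]
They are characterized by the recursion
\begin{equation}\label{rec}
(z-\lambda)f_j-f_{j-1}=v_j,\qquad f_{-1}=0.
\end{equation}
Let $\PP$ be the vector space of $\C^m$-valued rational functions $f$ such that
\[
f(\infty)=0,\qquad\text{all poles of $f$ lie in }\inG,\qquad
Tf\text{ has no poles in }\inG.
\]
Dividing the chain condition by $(z-\lambda)^d$, we see that for
$\lambda\in\inG$ and $v_0\ne0$
\begin{equation}\label{key}
(v_0,\ldots,v_{d-1})\text{ is a chain of $T$ at }\lambda
\quad\Longleftrightarrow\quad f_{d-1}\in\PP .
\end{equation}
In this case all $f_j$ lie in $\PP$, by \eqref{rec}.

Now fix any CSGE $(v_j^{\ell,n},\ 0\le j<m_{\ell,n},\ 1\le\ell\le L_n)$ at
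each $\lambda_n$. Denote the fractions of these chains by $f_j^{\ell,n}$. Their
number is
\begin{equation}\label{k}
k=\sum_{n=1}^{n(\Gamma)}\sum_{\ell=1}^{L_n}m_{\ell,n}.
\end{equation}

\begin{lemma}\label{basis}
The $k$ fractions $f_j^{\ell,n}$ form a basis of $\PP$.
\end{lemma}
\begin{proof}
In a nontrivial linear combination, take an index $n$ that occurs and the
largest $j$ that occurs with it. The Laurent coefficient of
$(z-\lambda_n)^{-j-1}$ is a nontrivial combination of the $v_0^{\ell,n}$, so it
is nonzero by (a). This proves independence.

Let $f\in\PP$ have a pole of order $d$ at $\lambda$, with leading coefficient
$u$. The principal part of $f$ at $\lambda$ also lies in $\PP$, because it
differs from $f$ by a function holomorphic at $\lambda$. By \eqref{key},
$\lambda$ is some $\lambda_n$ and $u$ is an eigenvector with $r(u)\ge d$. Write
$u=\sum_\ell c_\ell v_0^{\ell,n}$. If $c_\ell\ne0$, then $u$ is not in the span
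of the $v_0^{\nu,n}$ with $\nu<\ell$, so $m_{\ell,n}\ge d$ by (b). We can
therefore form
\[
f-\sum_{\ell:\,c_\ell\ne0}c_\ell\,f_{d-1}^{\ell,n}\in\PP .
\]
This lowers the order of the pole at $\lambda$ and changes no other principal
part. After finitely many such steps we reach a rational function without
poles that vanishes at infinity, that is, zero.
\end{proof}

Arrange the vectors $v_j^{\ell,n}$ as the columns of $V\in\C^{m,k}$ and the
fractions $f_j^{\ell,n}$ as the columns of $\Phi(z)$, both in the lexicographic
order of $(n,\ell,j)$. In the same order let
\begin{equation}\label{Lambda}
\Lambda=\mathrm{diag}(J_{n,\ell})\in\C^{k,k},\qquad
J_{n,\ell}=\begin{pmatrix}\lambda_n&1&&\\&\ddots&\ddots&\\&&\ddots&1\\
&&&\lambda_n\end{pmatrix}\in\C^{m_{\ell,n},m_{\ell,n}}.
\end{equation}
Then the recursions \eqref{rec} read
\begin{equation}\label{Phi}
z\Phi(z)-\Phi(z)\Lambda=V,\qquad\text{that is,}\qquad
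\Phi(z)=V(zI-\Lambda)^{-1}.
\end{equation}

\begin{theorem}\label{model}
(i) There is exactly one $W\in\C^{m,k}$ such that $T^{-1}-\Phi W^H$ has no
poles in $\inG$. The moments \eqref{Ap} satisfy
\begin{equation}\label{moments}
A_p=V\Lambda^pW^H\hat V,\qquad p\ge0.
\end{equation}
(ii) For $\lambda\in\inG$, the map $(x_j)\mapsto(Vx_j)$ is a bijection from the
chains of $\Lambda$ at $\lambda$ onto the chains of $T$ at $\lambda$. It
induces a bijection of CSGEs.
\end{theorem}
\begin{proof}
(i) Let $Q$ be the sum of the principal parts of $T^{-1}$ in $\inG$. The
condition on $W$ means $Q=\Phi W^H$. Since $TQ=I-T(T^{-1}-Q)$ has no poles in
$\inG$, the columns of $Q$ lie in $\PP$. So $W$ exists and is unique by Lemma
\ref{basis}. By Cauchy's theorem we may replace $T(z)^{-1}$ in \eqref{Ap} by
$V(zI-\Lambda)^{-1}W^H$. Now \eqref{moments} follows from
$\frac1{2\pi i}\int_\Gamma z^p(zI-\Lambda)^{-1}dz=\Lambda^p$.

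(ii) For $x_0,\ldots,x_{d-1}\in\C^k$, $x_{-1}=0$ and $f_j=\Phi x_j\in\PP$,
equation \eqref{Phi} gives
\begin{equation}\label{link}
(z-\lambda)f_j-f_{j-1}=Vx_j+\Phi(z)\big((\Lambda-\lambda I)x_j-x_{j-1}\big).
\end{equation}
If $(x_j)$ is a chain of $\Lambda$, the last term vanishes, so the $f_j$ are
the fractions of $(Vx_j)$. By Lemma \ref{basis} they determine the $x_j$, and
$f_0\neq0$. Hence $(Vx_j)$ is a chain of $T$ by \eqref{key}, and the map is
injective.

Conversely, the fractions of a chain $(v_j)$ of $T$ lie in $\PP$, so they have
the form $\Phi x_j$ with $x_0\ne0$. The left side of \eqref{link} is then
$v_j$, and $z\to\infty$ gives $v_j=Vx_j$. Thus the last term vanishes, and
$(x_j)$ is a chain of $\Lambda$ by Lemma \ref{basis}.

In particular, $V$ maps $N(\Lambda-\lambda I)$ isomorphically onto
$N(T(\lambda))$ and preserves the rank $r$. So (a) and (b) hold for a system of
chains if and only if they hold for its image.
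\end{proof}

\section{The algorithm for any number of eigenvalues}\label{sec3}
\subsection{Reduction to a linear problem}\label{sec3.1}
For $K\ge1$ the method uses the block Hankel matrices
\[
B_0=(A_{p+q})_{p,q=0}^{K-1},\qquad B_1=(A_{p+q+1})_{p,q=0}^{K-1}
\qquad\text{in }\C^{Km,Kl}.
\]
By \eqref{moments} they factor as
\begin{equation}\label{fact}
B_0=V_{[K]}W_{[K]}^H,\qquad B_1=V_{[K]}\Lambda W_{[K]}^H,
\end{equation}
where
\[
V_{[K]}=\begin{pmatrix}V\\ \vdots\\ V\Lambda^{K-1}\end{pmatrix},\qquad
W_{[K]}^H=\begin{pmatrix}W^H\hat V&\cdots&\Lambda^{K-1}W^H\hat V\end{pmatrix}.
\]
The hypotheses of the method are
\begin{equation}\label{rank}
\rank V_{[K]}=k,\qquad \rank W_{[K]}^H=k.
\end{equation}
As the inner dimension in \eqref{fact} is $k$, together they are equivalent to
$\rank B_0=k$. In that case take a reduced SVD $B_0=V_0\Sigma_0W_0^H$, with
$\Sigma_0\in\C^{k,k}$ invertible and $V_0^HV_0=W_0^HW_0=I_k$. Let $V_0^{[1]}$
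consist of the first $m$ rows of $V_0$, and put
\begin{equation}\label{D}
D=V_0^HB_1W_0\Sigma_0^{-1}\in\C^{k,k}.
\end{equation}

\begin{theorem}[Beyn]\label{main}
Let $T:\Omega\to\C^{m,m}$ be holomorphic and invertible on $\Gamma$, and let
\eqref{rank} hold with $k$ from \eqref{k}. Then the matrix $\Lambda$ in
\eqref{Lambda} is the Jordan normal form of $D$. Thus the eigenvalues of $D$
are those of $T$ inside $\Gamma$, with equal partial multiplicities. For every
CSGE $(s_j^{\ell,n})$ of $D$ at $\lambda_n$, the vectors
\[
V_0^{[1]}s_j^{\ell,n},\qquad 0\le j<m_{\ell,n},\quad 1\le\ell\le L_n,
\]
form a CSGE of $T$ at $\lambda_n$, and every CSGE of $T$ at $\lambda_n$ arises
in this way.
\end{theorem}
\begin{proof}
By \eqref{fact}, the $k\times k$ matrices $S=V_0^HV_{[K]}$ and
$S'=W_{[K]}^HW_0\Sigma_0^{-1}$ satisfy
\[
V_{[K]}S'=B_0W_0\Sigma_0^{-1}=V_0,\qquad SS'=V_0^HV_0=I_k,\qquad
S\Lambda S'=D.
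\]
Hence $D=S\Lambda S^{-1}$ and $V_0^{[1]}=VS^{-1}$. The matrix $S^{-1}$ carries
the chains and CSGEs of $D$ bijectively onto those of $\Lambda$. By Theorem
\ref{model}(ii), $V$ carries these bijectively onto those of $T$.
\end{proof}

\begin{remark}
For $K=1$ we have $B_0=A_0$, $B_1=A_1$ and $V_0^{[1]}=V_0$, and \eqref{rank}
becomes $\rank V=\rank W^H\hat V=k$. This gives \cite[Theorem 3.3]{Be12}. If
the eigenvalues are also simple, then $\Lambda$ is diagonal and we obtain
\cite[Theorem 3.1]{Be12}.
\end{remark}

\subsection{Comparison with the left eigenvectors}\label{sec3.2}
The proof is complete. In \cite{Be12}, however, the matrix $W$ in \eqref{rank}
consists of chains of the adjoint. These are specified in two ways, by
Keldysh's formula and by a normalization. We check that either description
gives our $W$.

Fix $\lambda=\lambda_n$ and drop the index $n$. As in \cite{Be12}, call
$w^\ell_{m_\ell-1-j}$ the column of $W$ in the position that $v_j^\ell$ has in
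$V$. The principal part of $\Phi W^H$ at $\lambda$ is then
\[
\sum_{\ell=1}^L\sum_{j=0}^{m_\ell-1}f_j^\ell\,(w^{\ell}_{m_\ell-1-j})^H
=\sum_{\ell=1}^L\sum_{q=1}^{m_\ell}(z-\lambda)^{-q}
\sum_{\nu=0}^{m_\ell-q}v_\nu^\ell\,(w^{\ell}_{m_\ell-q-\nu})^H .
\]
This is the expression in Keldysh's formula \cite[Theorem 2.6]{Be12}. So the
uniqueness in Theorem \ref{model}(i) settles the first description.

For the second, put $f^\ell=f^\ell_{m_\ell-1}$ and
$y^\ell=\sum_{j<m_\ell}(z-\lambda)^j(w_j^\ell)^H$. Since
$(z-\lambda)^jf^\ell-f^\ell_{m_\ell-1-j}$ is a polynomial, we have
\begin{equation}\label{local}
T^{-1}=\sum_{\nu=1}^Lf^\nu y^\nu+R,\qquad R\text{ holomorphic at }\lambda.
\end{equation}
Form row polynomials $\tilde y^\ell$ in the same way from normalized chains of
the adjoint. The chain property and the normalization in
\cite[Theorem 2.6]{Be12} are the relations
\[
\tilde y^\ell T=O\big((z-\lambda)^{m_\ell}\big),\qquad
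\tilde y^\ell Tf^\nu=\delta_{\ell\nu}+O\big((z-\lambda)^{m_\ell}\big),
\]
written out in Taylor coefficients. For a simple eigenvalue they reduce to
$\tilde w^HT(\lambda)=0$ and $\tilde w^HT'(\lambda)v=1$. Multiplying
\eqref{local} from the left by $\tilde y^\ell T$ gives
$\tilde y^\ell=y^\ell+O((z-\lambda)^{m_\ell})$. Both polynomials have degree
less than $m_\ell$, so they coincide.

\section{The rank conditions and an example}\label{sec4}
Lemma \ref{basis} also shows that \eqref{rank} can always be arranged. The
first assertion below is \cite[Lemma 5.1]{Be12}, proved there by an induction
through the Jordan blocks. The second concerns the condition that is left as
an assumption in \cite{Be12}. In the language of systems theory, the two say
that the realization $V(zI-\Lambda)^{-1}W^H$ is minimal.

\begin{lemma}\label{largeK}
Let $K\ge\mu:=\sum_{n=1}^{n(\Gamma)}m_{1,n}$. Then $\rank V_{[K]}=k$. If
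$\hat V=I_m$, then also $\rank W_{[K]}^H=k$.
\end{lemma}
\begin{proof}
The minimal polynomial of $\Lambda$ has degree $\mu$. So $V_{[K]}x=0$ implies
$V\Lambda^px=0$ for all $p$. Then $\Phi(z)x=\sum_{p\ge0}z^{-p-1}V\Lambda^px=0$
for large $|z|$, and $x=0$ by Lemma \ref{basis}.

Now let $x\in\C^k$ be arbitrary. The function $g=T\Phi x$ is holomorphic. By
Hermite interpolation there are $b_p\in\C^m$ such that
$g-\sum_{p<\mu}z^pb_p$ vanishes to order at least $m_{1,n}$ at each
$\lambda_n$. The pole of $\Phi$ at $\lambda_n$ has order $m_{1,n}$, and
$z^p\Phi-\Phi\Lambda^p$ is a polynomial by \eqref{Phi}. Hence, modulo functions
holomorphic in $\inG$,
\[
\Phi x=T^{-1}g\equiv\Phi W^Hg\equiv\sum_{p<\mu}z^p\Phi W^Hb_p
\equiv\Phi\sum_{p<\mu}\Lambda^pW^Hb_p .
\]
The two ends lie in $\PP$, so they are equal. Lemma \ref{basis} gives
$x=\sum_{p<\mu}\Lambda^pW^Hb_p$, which is in the range of $W_{[K]}^H$.
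\end{proof}

\begin{example}
Let $\Gamma$ be the unit circle and
\[
T(z)=\begin{pmatrix}z^2&-z\\0&z^2\end{pmatrix},\qquad
T(z)^{-1}=\begin{pmatrix}z^{-2}&z^{-3}\\0&z^{-2}\end{pmatrix}.
\]
The chains $(e_1,e_2,0)$ and $(e_2)$ form a CSGE at $0$, so $k=4>m$. These
four vectors are dependent, but their fractions
\[
f_0^1=\frac{e_1}{z},\qquad f_1^1=\frac{e_1}{z^2}+\frac{e_2}{z},\qquad
f_2^1=\frac{e_1}{z^3}+\frac{e_2}{z^2},\qquad f_0^2=\frac{e_2}{z}
\]
are not. Cancelling poles as in Lemma \ref{basis} identifies the columns of
$T^{-1}$ as $f_1^1-f_0^2$ and $f_2^1$. Therefore
\[
V=\begin{pmatrix}1&0&0&0\\0&1&0&1\end{pmatrix},\qquad
W=\begin{pmatrix}0&1&0&-1\\0&0&1&0\end{pmatrix}.
\]
For $\hat V=I_2$ we get $A_0=0$ and $A_1=I_2$. So $B_0$ has rank $4$ already
for $K=2$, and $D$ is nilpotent with Jordan blocks of sizes $3$ and $1$.
\end{example}

\end{document}
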